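# Exact Reduction Techniques for Convex Clustering on Cyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduction rules accelerate Graph-based Convex Clustering (GCC) by contracting, before a solver is called, edges whose endpoints will share a cluster. The rules of Han and Zhang (2016) are exact only on trees, and those authors left the cyclic case open. We give rules that are exact on every connected weighted graph for the $\ell_1$, $\ell_2$ and $\ell_\infty$ penalties and that run in linear time from a reference solution. We then ask when they miss nothing. Suppose the data receive Gaussian noise after the graph and weights are fixed, and the dual solution at the previous regularization parameter is suitably centered. With high probability the rules find every fused edge for relative steps up to $L^{-2}$ under the $\ell_1$ penalty, and up to $L^{-(\mu+2)}$ under the $\ell_2$ penalty. Here $\mu$ is the number of independent cycles, and $L$ is polynomial in the problem size, the inverse noise level and the spread of the weights. In the same noise model, the exact $\ell_2$ clusters can be computed and certified with polynomially many arithmetic operations. Finally, on some noisy instances with $n$ points, any exact rule that knows only a ball around the dual optimum needs radius $n^{-\Omega(\mu)}$.

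## Introduction

The GCC method (Hocking et al. 2011) gives each data point its own center and penalizes the differences of centers along the edges of a graph. An edge is *fused* if its two centers coincide at the optimum, and *open* otherwise. Contracting fused edges in advance shrinks the problem without changing its solution. Han and Zhang (2016) found a cheap sufficient condition for fusion on trees, the Eater rules (their Theorem 3). Their Cigar rules for cyclic graphs rest on a modified dual problem and can contract open edges. The difficulty is that the dual solution is a flow, and on a cyclic graph this flow is not unique.

Later work covers parts of this gap. Exact screening is available for the fused Lasso on a chain (Wang, Fan, and Ye 2015; Shang, Chen, and Kong 2024) and, by bound propagation, for the generalized Lasso (Ren et al. 2018). These works treat scalar differences. Gap Safe rules have identification guarantees in terms of a margin (Ndiaye, Fercoq, and Salmon 2020), but for penalties that separate over groups of variables. Adaptive sieving (Yuan et al. 2022) applies to general graphs. It guesses a contraction and repairs it until a tolerance is met, without proving that an edge is fused.

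The closest result for the Euclidean penalty is due to Jiang and Vavasis (2020). They certify clusters on the complete graph with unit or multiplicative weights. They show that their test eventually succeeds along a path-following method, except at finitely many parameter values. They ask about the complexity of certification, about other solvers, and about certification from a primal solution alone.

In this paper we prove four results.

1. The Exact Chord reduction (Echo) rules are exact for all data, all connected graphs and all positive weights. They add one term to the Eater test, and this term vanishes on trees (Theorem 2).
2. For the $\ell_1$ and $\ell_2$ penalties, Gaussian-perturbed data and a centered dual solution, the rules eliminate all fused edges within an explicit step size (Theorem 4). The main ingredient is a lower bound on the length of open edges, whose exponent is controlled both by the number of cycles and by the number of clusters (Theorem 3).
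3. For the $\ell_2$ penalty and arbitrary weights, the clusters can be certified from a sufficiently accurate output of any primal solver, provided strict complementarity holds. On perturbed data the whole computation takes polynomial time (Theorem 5). Under these assumptions this answers the three questions above, using a different test.
4. An exponent linear in the number of cycles is necessary, both in the length bound and for every rule that uses only a dual ball (Theorem 6).

The probabilistic statements assume that the graph and weights do not depend on the noise. Our feasible region refines the ball of Wang, Wonka, and Ye (2015), which also underlies the Eater rules. Studying exact termination under Gaussian noise follows the analysis of linear programming by Spielman and Teng (2003). Combining Stein's identity with the Jacobian of a regularized estimator is familiar from work on degrees of freedom (Vaiter et al. 2017). All proofs are in the supplementary material at the end.

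## Overview on The GCC Method

Let $X\in\mathbb R^{n\times p}$ hold $n\ge2$ data points as rows. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph on these points, with $m$ edges and weights $w_e>0$, and put $\mu=m-n+1$. Orient the edges arbitrarily and let $C\in\mathbb R^{m\times n}$ be the incidence matrix. Write $C_e$ for its rows and $\Delta_e(A)=C_eA$. The GCC problem is

$$\min_{A\in\mathbb R^{n\times p}}\ \tfrac12\|A-X\|^2+\sum_{e\in\mathcal E}c_e\|\Delta_e(A)\|_q,\qquad c_e=\lambda w_e, \tag{1}$$

where $\lambda>0$ and $q\in\{1,2,\infty\}$. Norms without a subscript are Euclidean or Frobenius norms, and $\bar q$ is the exponent conjugate to $q$. We put $W=\sum_ec_e$ and $c_{\min}=\min_ec_e$.

The unique solution is $A^*$. The *length* of an edge in $A$ is $\|\Delta_e(A)\|$. By clusters we mean the connected components formed by the fused edges, and $K$ is their number.

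## Exact Graph Reduction

### The Dual Form

A *flow* is a matrix $\Phi\in\mathbb R^{m\times p}$ with rows $\phi_e$. Its *slack* on $e$ is $c_e-\|\phi_e\|_{\bar q}$, and it is *feasible* if no slack is negative. A pair $(A,\Phi)$ is *complementary* if $\Phi$ is feasible and

$$\langle\phi_e,\Delta_e(A)\rangle=c_e\|\Delta_e(A)\|_q\quad\text{for all }e.$$

The KKT conditions say that $A=A^*$ if and only if $X=A+C^T\Phi$ for a complementary pair $(A,\Phi)$. We call such a flow *optimal*. All optimal flows have the same divergence $\Theta^*=C^T\Phi^*=X-A^*$, the *dual optimum*.

**Lemma 1.** *Every feasible flow with divergence $\Theta^*$ is optimal. Every edge on which it has positive slack is fused.*

### Feasible Region Construction

A *reference* is any complementary pair $(A^\circ,\Phi^\circ)$. Its residual is

$$Z=X-A^\circ-C^T\Phi^\circ .$$

The clusterpath supplies references. Let $(A',\Phi')$ be optimal at $\lambda'$, and let $\lambda=(1-\delta)\lambda'$ with $0<\delta<1$. Let every row of $M$ be the data mean, and put $\bar A=A'-M$. The *sequential reference* is

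$$\Phi^\circ=(1-\delta)\Phi',\qquad A^\circ=M+t\bar A,\qquad t=1+\delta\,\frac{\langle C^T\Phi',\bar A\rangle}{\|\bar A\|^2}, \tag{2}$$

with $t=1$ if $\bar A=0$. Complementarity gives $t\ge1$. The residual $Z$ is $\delta$ times the component of $C^T\Phi'$ orthogonal to $\bar A$.

For any reference, write $\Delta_f^\circ=\Delta_f(A^\circ)$ and $\ell^\circ_f=\|\Delta^\circ_f\|$. Let $\gamma_f$ be the largest modulus of a coordinate of $\Delta_f^\circ$ minus the second largest, the latter being $0$ if $p=1$.

**Theorem 1.** *Let $\Phi^*$ be any optimal flow. Put $\Psi=\Phi^*-\Phi^\circ$ and $b_f=-\langle\psi_f,\Delta^\circ_f\rangle$. Then $b_f\ge0$ and*

$$\big\|C^T\Psi-\tfrac12Z\big\|^2+\sum_fb_f\le\tfrac14\|Z\|^2. \tag{3}$$

*In particular, $\|C^T\Psi\|\le\|Z\|$ and $\|A^*-A^\circ\|\le\|Z\|$. Moreover,*

$$b_f\ge\frac{\ell_f^\circ}{2c_f}\|\psi_f\|^2\quad(q=2),\qquad b_f\ge\frac{\gamma_f}{2}\|\psi_f\|_1\quad(q=\infty).$$

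Dropping the terms $b_f$ gives the usual ball. Keeping them controls the flow between reference clusters. Inside a cluster the flow cannot be controlled, but we may reroute it.

### The Echo Rules

Let $\mathcal E_0=\{e:\Delta_e^\circ=0\}$. Choose a spanning tree $\mathcal T$ of $\mathcal G$ that contains a spanning tree of each component of $(\mathcal V,\mathcal E_0)$. Edges outside $\mathcal T$ are *chords*.

For $e\in\mathcal T$, let $y_e\in\mathbb R^n$ be the zero-mean vector with $C_ey_e=1$ and $C_fy_e=0$ for all other tree edges $f$. If deleting $e$ from $\mathcal T$ leaves sides of sizes $n_e$ and $n-n_e$, then $\|y_e\|^2=n_e(n-n_e)/n$. Let $N_e$ be the set of chords outside $\mathcal E_0$ that join the two sides.

An edge $e\in\mathcal T\cap\mathcal E_0$ *passes* if

$$\big\|\phi_e^\circ+\tfrac12y_e^TZ\big\|+\tfrac12\|Z\|\Big(\|y_e\|^2+\sum_{f\in N_e}\frac{2c_f}{\ell_f^\circ}\Big)^{1/2}<c_e\qquad(q=2), \tag{R1}$$

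$$\big\|\phi_e^\circ+\tfrac12y_e^TZ\big\|_1+\tfrac{\sqrt p}2\|Z\|\,\|y_e\|+\sum_{f\in N_e}\min\Big\{2c_f,\frac{\|Z\|^2}{2\gamma_f}\Big\}<c_e\qquad(q=\infty). \tag{R2}$$

The minimum is read as $2c_f$ when $\gamma_f=0$. Recall that the *blocks* of a graph are its bridges and its maximal 2-connected subgraphs.

**Theorem 2 (Echo Rules).** *Take any data, any connected graph with positive weights, and any reference.*

*(i) Let $q\in\{2,\infty\}$ and let $B$ be a block of $(\mathcal V,\mathcal E_0)$. If every edge of $\mathcal T\cap B$ passes, then every edge of $B$ is fused and can be eliminated.*

*(ii) Let $q=1$. Apply (i) with (R1) to each column separately. An edge eliminated in every column is fused.*

*All tests together take $O(mp)$ operations.*

**Corollary 1.** *Let $\mathcal G$ be a tree, let $A'$ be nonconstant, and use reference (2). The Echo rules eliminate the same edges as the Eater rules for $q=2$, and at least the same edges for $q=1$. For $q=\infty$ they are the Eater rules with the radius multiplied by $\sqrt p$.*

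Some remarks for the Echo rules: *(1) The factor $\sqrt p$ is needed to bound an $\ell_1$ norm over a Euclidean ball. It does not appear in the printed Eater condition. (2) The Cigar rules make the dual strictly convex by adding an artificial ridge. Rule (R1) uses instead the curvature $\ell^\circ_f/(2c_f)$ that the problem already has. (3) The reference need not come from an exact solution, since its error is included in $Z$.*

## Completeness on Perturbed Data

For a reference, let $\ell^\circ$ be the least positive edge length and $s^\circ$ the least slack on $\mathcal E_0$. An empty minimum is $+\infty$. Define

$$\rho=\sqrt{n/4+2W/\ell^\circ},\qquad h=\max\big\{\rho\|Z\|-s^\circ,\ \sqrt2\,\|Z\|-\ell^\circ\big\}. \tag{4}$$

**Lemma 2.** *Let $q=2$. If $h<0$, then $\mathcal E_0$ is exactly the set of fused edges, and the Echo rules eliminate all of it.*

### Lengths and Slacks

Lemma 2 requires that open edges be long enough and that fused edges have slack. Noise provides both. Fix the graph, the weights, $\lambda$ and an arbitrary $X_0$, and let

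$$X=X_0+\sigma\Xi, \tag{5}$$

where $\sigma>0$ and $\Xi$ has independent standard Gaussian entries. For $\eta\in(0,1)$, put

$$L=\frac{32\,mn^4p\,W}{\eta\,\min\{\sigma,c_{\min}\}},\qquad k=\begin{cases}0,&p=1\text{ or }q=1,\\ \min\{\mu,\,2K-2\},&\text{otherwise.}\end{cases}$$

Note that $L\ge\max\{n,512p\}$, and that $k$ depends on the realized solution through $K$.

**Theorem 3.** *Let $q=2$. Under (5), with probability at least $1-\eta$:*

*(i) every open edge has length greater than $WL^{-(k+1)}$ in $A^*$;*

*(ii) some optimal flow has slack at least $W/L$ on every fused edge.*

### Reduction along the Clusterpath

An optimal flow is *centered* if its least slack on the fused edges is at least half of the largest possible value. For $q=1$ we require this in each column. On a tree the optimal flow is unique, so it is centered. On a cyclic graph, centering is a separate convex problem inside each cluster, and its cost is not part of the $O(mp)$ bound.

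**Theorem 4.** *Let $q\in\{1,2\}$, fix $\lambda'$, and evaluate $L$ and $k$ at $\lambda'$. Under (5), the following holds with probability at least $1-\eta$. For every centered optimal flow $\Phi'$ and every*

$$0<\delta\le L^{-(k+2)},$$

*the Echo rules with reference (2) eliminate exactly the edges that are fused at $\lambda=(1-\delta)\lambda'$.*

The admissible step is thus inverse polynomial for $q=1$ on all graphs. For $q=2$ it is inverse polynomial when either the number of cycles or the number of clusters is bounded.

### Certification from a Primal Solution

Let $q=2$ and let $\widehat A$ be any approximate solution. The *rounding test* tries, as a threshold, zero and each edge length of $\widehat A$.

1. Merge points along the edges whose length is at most the threshold. Average the rows of $\widehat A$ within each resulting group to obtain $A^\circ$.
2. Set $\phi^\circ_f=c_f\Delta_f^\circ/\ell_f^\circ$ outside $\mathcal E_0$.
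3. Minimize the convex function $h$ over the feasible values of $\Phi^\circ$ on $\mathcal E_0$. Accept $\mathcal E_0$ if $h<0$.

**Theorem 5.** *Let $q=2$.*

*(i) An accepted set is always exactly the set of fused edges.*

*(ii) If some optimal flow has positive slack on all fused edges, the test accepts for every $\widehat A$ sufficiently close to $A^*$.*

*(iii) Under (5), with probability at least $1-\eta$, it accepts whenever $\|\widehat A-A^*\|\le WL^{-(2k+4)}$. On the same event, an algorithm that never errs finds the clusters with a number of real arithmetic operations, including square roots, that is polynomial in $n$, $p$ and $\log L$.*

For the complete graph with unit weights, Jiang and Vavasis (2020) prove the hypothesis of (ii) at every $\lambda$ where no fusion occurs. In that setting, (ii) extends their guarantee to every convergent solver.

## The Cost of Cycles

For linear programs, noise makes the termination tolerance inverse polynomial (Spielman and Teng 2003). The next result shows that the Euclidean GCC model behaves differently.

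**Theorem 6.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. For each positive multiple $r$ of $4$, there are a graph with $n=2r+4$, $\mu=2r+1$ and weights in $\{1,\kappa/n\}$, an edge $e$, and a matrix $X_0\in\mathbb R^{n\times2}$. For $q=2$, $\lambda=1$ and every $X$ with $\|X-X_0\|\le\kappa^2n^{-3/2}$:*

*(i) $e$ is fused, and some open edge has length at most $2n^{-r}$;*

*(ii) there is a data matrix for which $e$ is open and whose dual optimum is within $(2/n)^r$ of $\Theta^*$.*

Some remarks for the lower bound: *(1) With $\sigma=\kappa^2/(3n^2)$, the hypothesis holds under (5) with probability at least $1-e^{-n}$, by Gaussian concentration. For constant $\eta$ we have $L=n^{O(1)}$. By Theorem 3, the shortest open edge then has length $n^{-\Theta(\mu)}$ with probability at least $1-\eta-e^{-n}$. (2) Consider an exact rule that sees the data only through a ball containing $\Theta^*$, as the Eater test does. It cannot eliminate $e$ even from the ball of radius $(2/n)^{(\mu-1)/2}$ centered at $\Theta^*$, whatever its running time. (3) The theorem gives no lower bound for rules that use more information.*

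## Conclusion and Future Work

We extended exact linear-time reduction from trees to all connected graphs. For the $\ell_1$ and $\ell_2$ penalties on perturbed data, we gave step sizes at which the reduction is complete, and we showed that cycles force an exponential loss on tests that use only a dual ball.

The constants are pessimistic, and we report no experiments. Two cases remain open: completeness for $q=\infty$, and completeness when the weights are computed from the noisy data. Exactness holds in both.

## Supplementary Material

### Proof of Lemma 1

For such a flow $\Phi$,

$$\sum_e\langle\phi_e,\Delta_e(A^*)\rangle=\langle\Theta^*,A^*\rangle=\sum_ec_e\|\Delta_e(A^*)\|_q .$$

By Hölder's inequality, each term on the left is at most the corresponding term on the right. So all of them are equal, which is complementarity. Equality on an edge with positive slack forces $\Delta_e(A^*)=0$. ∎

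### Proof of Theorem 1

Both flows are feasible and both pairs are complementary. Hence $b_f\ge0$ and $\langle\psi_f,\Delta_f(A^*)\rangle\ge0$. Since $A^*-A^\circ=Z-C^T\Psi$,

$$\langle Z-C^T\Psi,\,C^T\Psi\rangle=\sum_f\langle\psi_f,\Delta_f(A^*)-\Delta_f^\circ\rangle\ge\sum_fb_f .$$

Completing the square gives (3). The triangle inequality then gives the two norm bounds.

Let $q=2$ and $\ell_f^\circ>0$. Then $\phi_f^\circ=c_f\Delta_f^\circ/\ell_f^\circ$, so

$$\|\psi_f\|^2\le2c_f^2-2\langle\phi_f^\circ,\phi_f^*\rangle=2c_fb_f/\ell_f^\circ .$$

Let $q=\infty$ and $\gamma_f>0$. Then $\phi^\circ_f$ is supported on the largest coordinate of $\Delta_f^\circ$. We may assume that its value there is $+c_f$. If $\phi^*_f$ has value $c_f-\tau$ there, its other coordinates have total modulus at most $\tau$. Thus $b_f\ge\tau\gamma_f$ and $\|\psi_f\|_1\le2\tau$. ∎

### Proof of Theorem 2

By the choice of $\mathcal T$, the fundamental cycle of a chord in $\mathcal E_0$ lies in $\mathcal E_0$, and hence in a single block. This has two consequences. First, $\mathcal T\cap B$ spans $B$. Second, for $e\in\mathcal T\cap B$, every chord of $\mathcal E_0$ that joins the two sides of $e$ belongs to $B$.

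Take an optimal flow $\Phi^*$. For each chord $f\in B$, subtract a circulation of value $\psi_f$ around its fundamental cycle. The resulting flow $\widetilde\Phi$ has divergence $\Theta^*$. It equals $\Phi^*$ outside $B$ and equals $\Phi^\circ$ on the chords of $B$.

Fix $e\in\mathcal T\cap B$, and multiply $C^T(\widetilde\Phi-\Phi^\circ)=C^T\Psi$ by $y_e^T$. The coefficient $C_fy_e$ is $\pm1$ on the edges joining the two sides and zero on the others. The chords of $B$ contribute nothing, so

$$\widetilde\phi_e=\phi_e^\circ+\tfrac12y_e^TZ+y_e^T\big(C^T\Psi-\tfrac12Z\big)-\sum_{f\in N_e}(C_fy_e)\,\psi_f. \tag{6}$$

For $q=2$, the Cauchy–Schwarz inequality bounds the norm of the last two terms by

$$\Big(\|y_e\|^2+\sum_{f\in N_e}\frac{2c_f}{\ell_f^\circ}\Big)^{1/2}\Big(\big\|C^T\Psi-\tfrac12Z\big\|^2+\sum_{f\in N_e}\frac{\ell^\circ_f}{2c_f}\|\psi_f\|^2\Big)^{1/2}.$$

The second factor is at most $\|Z\|/2$ by Theorem 1.

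For $q=\infty$, the third term of (6) has $\ell_1$ norm at most $\sqrt p\,\|y_e\|\,\|Z\|/2$. Feasibility and Theorem 1 give $\|\psi_f\|_1\le\min\{2c_f,\|Z\|^2/(2\gamma_f)\}$.

In both cases, passing implies $\|\widetilde\phi_e\|_{\bar q}<c_e$. Hence $\widetilde\Phi$ is feasible and has positive slack on $\mathcal T\cap B$. Lemma 1 shows that these edges are fused, and they span $B$. This proves (i).

For $q=1$, both problem (1) and complementarity separate over the columns. All the norms agree in dimension one, so (ii) follows.

For the running time, root $\mathcal T$. The vectors $y_e^TZ$ and the numbers $n_e$ come from subtree sums. For the sums over $N_e$, add the value of each chord at its two endpoints, subtract twice that value at their nearest common ancestor, and take subtree sums. The ancestors (Harel and Tarjan 1984), the tree and the blocks can all be found in linear time. ∎

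### Proof of Corollary 1

On a tree, $N_e$ is empty and each block is one edge. In the notation of Han and Zhang (2016),

$$\widetilde{\mathbf d}_r=y_e^T,\qquad \boldsymbol\Theta^*(\lambda')=C^T\Phi'/\lambda',\qquad \mathbf n(\lambda')=\bar A/\lambda',\qquad \lambda\mathbf v=\bar A+\delta C^T\Phi'.$$

It follows that $\lambda\mathbf v^\perp=Z$, that $\lambda R=\|Z\|/2$, and that $\lambda\widetilde{\mathbf d}_r\mathbf o=\phi_e^\circ+\frac12y_e^TZ$. Substituting these identities gives the comparison on $\mathcal E_0$. For $q=1$, we also use that each column of $Z$ has norm at most $\|Z\|$.

The Eater ball contains $\boldsymbol\Theta^*(\lambda')$. So a test over this ball cannot succeed on an edge outside $\mathcal E_0$, where the dual constraint is active. ∎

### Proof of Lemma 2

Since $\|y_e\|^2\le n/4$, the left side of (R1) is at most $\|\phi_e^\circ\|+\rho\|Z\|$, which is less than $c_e$. So every block is eliminated. By Theorem 1, an edge outside $\mathcal E_0$ has length at least $\ell^\circ-\sqrt2\|Z\|>0$ in $A^*$. ∎

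### Proof of Theorem 3(i)

Write $\ell_f=\|\Delta_f(A^*)\|$. We show that a short open edge responds strongly to the data whenever there is a gap among the chord lengths above it. Stein's identity makes such a response unlikely, and there are too few chord scales to fill every gap.

*Step 1: a lower bound on the Jacobian.* Define

$$P(A)=\tfrac12\|A\|^2+\sum_fc_f\|\Delta_f(A)\|,\qquad F(X)=\max_A\{\langle X,A\rangle-P(A)\}.$$

The map $A^*=\nabla F$ is monotone and 1-Lipschitz. At almost every $X$ it therefore has a Jacobian $J$, and $\langle H,JH\rangle\ge0$ for all $H$.

Let $V\ne0$ satisfy $\Delta_f(V)=0$ on all fused edges. Then $P$ is smooth along $V$ near $A^*$. Its first derivative there is $\langle X,V\rangle$, and its second derivative is

$$Q(V)=\|V\|^2+\sum_{f\text{ open}}\frac{c_f}{\ell_f}\|\Pi_f\Delta_f(V)\|^2,$$

where $\Pi_f$ projects orthogonally to $\Delta_f(A^*)$. Expand both sides of

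$$F(X+\nu H)\ge\langle X+\nu H,A^*+\nu V\rangle-P(A^*+\nu V)$$

to second order in $\nu$. This gives $\langle H,JH\rangle\ge2\langle H,V\rangle-Q(V)$. Optimizing over the scale of $V$,

$$\langle H,JH\rangle\ge\langle H,V\rangle^2/Q(V). \tag{7}$$

*Step 2: an upper bound on average.* Let $J_f$ be the $p\times p$ Jacobian at $u=0$ of the map $u\mapsto\Delta_f(A^*(X+C_f^Tu))$. Its quadratic form at $u$ is $\langle H,JH\rangle\ge0$, where $H=C_f^Tu$.

For $\tau>0$, let $g(x)=x/\sqrt{\|x\|^2+\tau^2}$. The derivative $Dg$ is symmetric positive definite, and $Dg(x)\succeq I/(2\sqrt2\,\tau)$ when $\|x\|\le\tau$. The field $Y(X)=C_f^Tg(\Delta_f(A^*(X)))$ is bounded and Lipschitz, and its divergence is $\operatorname{tr}(Dg\,J_f)\ge0$. Gaussian integration by parts gives

$$\mathbb E\operatorname{div}Y=\sigma^{-2}\,\mathbb E\langle Y,X-X_0\rangle\le\sigma^{-1}\mathbb E\|C_f\Xi\|\le\sqrt{2p}/\sigma .$$

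Therefore

$$\mathbb E\big[\operatorname{tr}J_f\cdot\mathbf 1\{\ell_f\le\tau\}\big]\le4\sqrt p\,\tau/\sigma. \tag{8}$$

*Step 3: gaps are unlikely.* Let $\mathcal T^*$ be a minimum spanning tree for the lengths $\ell_f$, with ties broken in a fixed order. In this proof, chords are the edges outside $\mathcal T^*$. Let $\Gamma_\tau$ be the event that some edge has length in $(0,\tau]$ and no chord has length in $(\tau,L\tau]$.

On $\Gamma_\tau$, let $f$ be a longest edge among those of length at most $\tau$. Define $V$ by giving it a zero first row and setting, on each tree edge $f'$,

$$\Delta_{f'}(V)=\begin{cases}\Delta_{f'}(A^*),&\ell_{f'}\le\tau,\\0,&\text{otherwise.}\end{cases}$$

The tree path of a chord uses no edge longer than that chord. Hence $\Delta_{f'}(V)=\Delta_{f'}(A^*)$ for *every* edge with $\ell_{f'}\le\tau$. In particular, $V$ is admissible in (7).

Only chords longer than $L\tau$ contribute to the sum in $Q(V)$. All rows of $V$, and all differences of its rows, have norm at most $n\ell_f$. So

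$$Q(V)\le\ell_f^2\big(n^3+n^2W/(L\tau)\big).$$

Apply (7) with $H=C_f^T\Delta_f(A^*)/\ell_f$, for which $\langle H,V\rangle=\ell_f$. We obtain $\operatorname{tr}J_f\ge(n^3+n^2W/(L\tau))^{-1}$. Summing (8) over all edges shows that, for $\tau\le W/L$,

$$\Pr(\Gamma_\tau)\le\frac{4m\sqrt p}{\sigma}\Big(n^3\tau+\frac{n^2W}L\Big)\le\frac{8mn^3\sqrt p\,W}{\sigma L}\le\frac\eta{4n}. \tag{9}$$

If $p=1$, every $\Pi_{f'}$ vanishes. Then (9) holds without the condition on chords, and taking $\tau=W/L$ finishes this case.

*Step 4: a gap exists.* Let $\tau_j=WL^{-j}$. With probability at least $1-\eta/2$, none of the events $\Gamma_{\tau_1},\dots,\Gamma_{\tau_{2n-1}}$ occurs.

The chord lengths meet at most $\mu$ of the windows $(\tau_j,\tau_{j-1}]$, since there are $\mu$ chords. They also meet at most $2K-2$ windows. Indeed, $\mathcal T^*$ has $K-1$ open edges. An open chord has length in $[\ell,(n-1)\ell]$, where $\ell$ is the length of the longest edge on its tree path. Each such interval meets at most two windows because $L\ge n$.

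Hence some window with $j\le k+1\le2n-1$ contains no chord length. Since $\Gamma_{\tau_j}$ fails, every open edge is longer than $\tau_j\ge WL^{-(k+1)}$. ∎

### Proof of Theorem 3(ii)

Put $s=mW/L$, so that $s<c_{\min}$, and fix an edge $e$. Write $X=X^\perp+C_e^Tu$ with $u=\Delta_e(X)/2$. The vector $u$ is independent of $X^\perp$ and has covariance $\sigma^2I/2$.

Condition on $X^\perp$. The minimizer $A^e$ of (1) subject to $\Delta_e(A)=0$ does not depend on $u$. Let $D$ be the set of $u$ for which

$$X^\perp+C_e^Tu=A^e+C^T\Phi$$

holds for some $\Phi$ that is complementary to $A^e$ and has $\phi_e=0$. The set $D$ is compact and convex.

Let $\mathbb B$ be the unit ball. By the KKT conditions, $e$ is fused if and only if $u\in D+c_e\mathbb B$. If $u\in D+(c_e-s)\mathbb B$, some optimal flow has slack at least $s$ on $e$.

Ball (1993) proved that the standard Gaussian density integrates to at most $4p^{1/4}$ over the boundary of any convex body in $\mathbb R^p$. For $p=1$ this is immediate. By the coarea formula, the shell between the two sets above has probability at most $4\sqrt2\,p^{1/4}s/\sigma$. Summed over all edges, this is at most $6m^2\sqrt p\,W/(\sigma L)\le\eta/2$.

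Outside these events, choose one such flow for each fused edge and average them. The average is optimal and has slack at least $s/m=W/L$ on all fused edges. Together with part (i), the total failure probability is at most $\eta$. ∎

### Proof of Theorem 4

Here $W$ is evaluated at $\lambda'$, so it also bounds the total capacity at $\lambda$. For $q=2$, apply Theorem 3 at $\lambda'$. For $q=1$, apply it to each column with failure probability $\eta/p$, which gives the same $L$, and argue column by column.

Since $t\ge1$, $\delta\le1/2$ and $\Phi'$ is centered,

$$\ell^\circ\ge WL^{-(k+1)},\qquad s^\circ\ge\frac W{4L},\qquad\rho\le\sqrt3\,L^{(k+1)/2}.$$

Also $\|Z\|\le\delta\|C^T\Phi'\|\le\sqrt{2p}\,WL^{-(k+2)}$. Using $L\ge512p$, we get $\sqrt2\|Z\|<\ell^\circ$ and

$$\rho\|Z\|\le\sqrt{6p}\,WL^{-(k+3)/2}<\frac W{4L}.$$

So $h<0$, and Lemma 2 applies. ∎

### Proof of Theorem 5

Part (i) is Lemma 2.

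Suppose that all open edges have length at least $\ell$, where $0<\ell\le W/n$. Suppose also that an optimal flow $\Phi^*$ has slack at least $s>0$ on the fused edges. Let $\|\widehat A-A^*\|\le\epsilon\le\ell/4$.

Edge lengths in $\widehat A$ and $A^*$ differ by at most $\sqrt2\epsilon$, so one threshold merges exactly the true clusters. For this threshold, averaging is the orthogonal projection onto a subspace containing $A^*$. Hence $\|A^\circ-A^*\|\le\epsilon$, $\ell^\circ\ge\ell/2$, and $\mathcal E_0$ is the fused set.

Use $\Phi^*$ on $\mathcal E_0$. On an open edge, the unit directions in $A^\circ$ and $A^*$ differ by at most $2\sqrt2\epsilon/\ell$. Consequently,

$$\|Z\|\le\epsilon(1+4W/\ell)\le5W\epsilon/\ell,\qquad\rho\le3\sqrt{W/\ell},$$

and

$$\min h\le\max\big\{15\epsilon(W/\ell)^{3/2}-s,\ 8W\epsilon/\ell-\ell/2\big\}.$$

The right side is negative for small $\epsilon$, which proves (ii).

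On the event of Theorem 3, take $\ell=WL^{-(k+1)}$ and $s=W/L$. For $\epsilon\le WL^{-(2k+4)}$, the bound gives $\min h\le-\ell/4<-\epsilon$. This is the first claim of (iii).

The algorithm runs through $\epsilon=W/2,W/4,\dots$. In each round it computes $\widehat A$ within distance $\epsilon$ of $A^*$. For each candidate with $\ell^\circ\ge\epsilon$, it minimizes $h$ to additive error $\epsilon$, and it stops when it finds a negative value. By the bound above, it stops within $O((k+1)\log L)$ rounds.

It remains to bound the cost of a round. The ellipsoid method minimizes a convex function over a product of balls to error $\epsilon'$ in polynomially many steps, measured in the dimension and the logarithm of the function's variation divided by $\epsilon'$ (Ben-Tal and Nemirovski 2001). For problem (1), search within distance $\sqrt2W$ of $X$, where the variation is $O(W^2)$. An error of $\epsilon^2/2$ suffices by strong convexity. For $h$, the variation is $O(\rho W)$, and $\rho^2\le n/4+2W/\epsilon$. Each round therefore has the stated polynomial cost. ∎

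### Proof of Theorem 6

Identify $\mathbb R^2$ with $\mathbb C$, and write $a\times b=\operatorname{Im}(\bar ab)$. Put

$$\epsilon=1/n,\qquad\omega=\kappa\epsilon,\qquad\xi=\kappa^2n^{-3/2}=\kappa\omega/\sqrt n.$$

All implied constants are independent of $n$ and $\kappa$, and $\kappa$ is taken sufficiently small.

*The instance.* A *fan* has vertices $v_0,\dots,v_r$. Each is joined to a hub $o$ by a *spoke*, and consecutive vertices are joined by *rim* edges. All these edges have weight $1$. Take two fans $(v_j)$ and $(v_j')$ with a common hub. Join one more vertex $v_*$ to $v_r$ by the edge $e$, and to $v'_r$ by an edge $e'$, both of weight $\omega$.

Write $a(v)$ for the center of $v$. Orient the edges so that their differences are $a(v_j)-a(o)$, $a(v_j)-a(v_{j+1})$, $a(v_*)-a(v_r)$ and $a(v_*)-a(v_r')$, and likewise in the second fan. Define $A_0$ by

$$a(o)=0,\qquad a(v_j)=(i\epsilon)^j,\qquad a(v'_j)=i(i\epsilon)^j,\qquad a(v_*)=a(v_r)=\epsilon^r .$$

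Define $\Phi_0$ as follows. On the spokes and rim edges of the first fan it takes the values

$$u_j^0=i^j,\qquad d_j^0=i^j(1-i\epsilon)/\sqrt{1+\epsilon^2}.$$

On the second fan it takes $i$ times these values. With $\zeta^0=(-1+i)/\sqrt2$ and $\theta_*^0=\omega(2+i)/10$, put $\phi_{e'}=-\omega\zeta^0$ and $\phi_e=\theta_*^0+\omega\zeta^0$. Since $|\phi_e|^2<0.91\,\omega^2$, the pair $(A_0,\Phi_0)$ is complementary. Let $X_0=A_0+C^T\Phi_0$.

For $\|X-X_0\|\le\xi$, Theorem 1 gives $\|A^*-A_0\|\le\xi$ and $\|\Theta^*-C^T\Phi_0\|\le\xi$. Let $\theta_j$ and $\theta_j^0$ be the two divergences at $v_j$, and let $\theta_*$ be the value of $\Theta^*$ at $v_*$. Then

$$\sum_j|\theta_j-\theta_j^0|\le\kappa\omega,\qquad|\theta_*-\theta_*^0|\le\kappa\omega .$$

Steps 1 and 2 treat the first fan. The second fan is its rotation.

*Step 1: solving for the flows.* Write $d_r=-\phi_e$. Flow balance in the fan reads

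$$u_j-d_{j-1}=\theta_j-d_j\quad(1\le j\le r),\qquad u_0=\theta_0-d_0. \tag{10}$$

Given any input $d_r$ with $|d_r|\le\omega$, we solve the first equations for *unit* vectors $u_j$ and $d_{j-1}$, in the order $j=r,\dots,1$. The angle between $u_j^0$ and $d_{j-1}^0$ lies in $[\pi/2,2\pi/3]$. By the inverse function theorem, each equation has a smooth solution near these vectors, with an absolute neighborhood size and Lipschitz constant.

Let $\alpha_j$ and $\beta_j$ be the angular deviations of $u_j$ and $d_j$ from $u_j^0$ and $d_j^0$. The first equation gives $|\alpha_r|+|\beta_{r-1}|=O(\omega)$. For $j<r$, differentiate (10) and take the inner product with $u_j$ to get

$$\Big|\frac{\partial\beta_{j-1}}{\partial\beta_j}\Big|=\frac{|u_j\times d_j|}{|u_j\times d_{j-1}|}.$$

This ratio equals $\epsilon$ at zero deviation. It is at most $2\epsilon$ while the deviations stay below a small absolute multiple of $\epsilon$. In that range,

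$$|\beta_{j-1}|\le2\epsilon|\beta_j|+O(|\theta_j-\theta_j^0|),\qquad|\alpha_j|=O(|\beta_j|+|\theta_j-\theta_j^0|).$$

By induction, all deviations are $O(\omega)=O(\kappa\epsilon)$, so they do stay in that range. The last equation of (10) defines $u_0=1+O(\omega)$, which is not yet known to be a unit vector. Summing the recursion gives

$$\sum_j|\alpha_j|+\sum_j|\beta_j|=O(\kappa\epsilon). \tag{11}$$

The same derivative bound shows that two different inputs $d_r$ produce values of $d_0$ that differ by at most

$$O(\omega)(2\epsilon)^{r-1}=O(\kappa)(2\epsilon)^r. \tag{12}$$

*Step 2: directions determine the shape.* Take unit directions $u_j$ and $d_j$ satisfying (11). Consider placements of the fan in which each edge difference is a nonnegative multiple of its direction. Write $a(v_j)-a(o)=R_ju_j$. The rim condition forces

$$R_{j+1}=R_j\,\frac{u_j\times d_j}{u_{j+1}\times d_j}=R_j\,\epsilon\Big(1+O\big((|\alpha_j|+|\alpha_{j+1}|+|\beta_j|)/\epsilon\big)\Big).$$

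Conversely, each $R_0>0$ gives such a placement, and all its edges have positive length. By (11), $R_r=R_0\epsilon^r(1+O(\kappa))$.

*Step 3: the true solution.* Let $\Phi^*$ be optimal, and run Step 1 with $d_r=-\phi_e^*$. On the fan, the constructed flow has the same divergence as $\Phi^*$ at every $v_j$, and hence also at the hub.

Suppose that $|u_0|>1$. Take the placement of Step 2 with $u_0$ normalized, and pair it with this common divergence. The constructed flow gives more than the total edge length of the placement. The feasible flow $\Phi^*$ gives at most that length. This is a contradiction.

So the constructed flow is feasible, and by Lemma 1 it may replace $\Phi^*$ on the fan. The spoke at $v_0$ has length $1+O(\xi)$ in $A^*$, which forces $|u_0|=1$. Step 2 now applies to $A^*$ in both fans and yields

$$a^*(v_r)-a^*(o)=\epsilon^r(1+O(\kappa)),\qquad a^*(v'_r)-a^*(o)=\epsilon^r(i+O(\kappa)).$$

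In particular, the spoke at $v_r$ is open and has length at most $2n^{-r}$.

The unit direction $\zeta$ from $a^*(v_r)$ to $a^*(v_r')$ is $\zeta^0+O(\kappa)$, so $|\theta_*+\omega\zeta|<\omega$. By the KKT conditions, $a^*(v_*)$ minimizes

$$a\mapsto\omega|a-a^*(v_r)|+\omega|a-a^*(v_r')|-\langle\theta_*,a\rangle .$$

The subdifferential of this function at $a^*(v_r)$ is $\omega\mathbb B-\omega\zeta-\theta_*$, which has $0$ in its interior. So $a^*(v_r)$ is the unique minimizer and $e$ is fused. This proves (i).

*Step 4: a nearby dual optimum.* Let $\widetilde\zeta=(-1+4i)/\sqrt{17}$, and set

$$\widetilde\phi_e=\omega\widetilde\zeta,\qquad\widetilde\phi_{e'}=\theta_*-\omega\widetilde\zeta.$$

We have $|\theta_*^0-\omega\widetilde\zeta|^2<0.96\,\omega^2$, so both values are feasible. Run Step 1 in both fans with these new inputs and the same $\theta_j$. On the spokes at $v_0$ and $v_0'$, keep the unit flows found in Step 3. Call the resulting feasible flow $\widetilde\Phi$.

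Step 2 gives a placement of each fan, with a free positive scale. The last spokes have directions $1+O(\kappa)$ and $i+O(\kappa)$, and $\widetilde\zeta$ lies in the interior of the cone spanned by $-1$ and $i$. We can therefore choose the two scales so that $\widetilde a(v_r')-\widetilde a(v_r)=\widetilde\zeta$. Put $\widetilde a(v_*)=\widetilde a(v_r')$.

The pair $(\widetilde A,\widetilde\Phi)$ is complementary. It is thus optimal for the data $\widetilde A+C^T\widetilde\Phi$, and $e$ is open in $\widetilde A$. The divergence $C^T\widetilde\Phi$ agrees with $\Theta^*$ except at $v_0$, $v_0'$ and $o$. By (12), and because divergences sum to zero,

$$\|C^T\widetilde\Phi-\Theta^*\|=O(\kappa)(2\epsilon)^r\le(2/n)^r .$$

This proves (ii). ∎
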